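\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\par\noindent\textbf{Proof:}\ }{\hfill$\Box$\par\medskip}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\numberwithin{equation}{section}

\begin{document}

\title{Rigidity and sharp variance bounds for mean-variance portfolio selection with time-homogeneous nonlinear wealth equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. Ji and Shi showed that the mean-variance efficient frontier remains a half-line when long and short positions have different risk premia. This paper asks how much of their formula survives when the excess drift is a general function $f$ of the discounted exposure. We assume that $f$ is time independent and upper semicontinuous, with $f(0)=0$ and $f(z)\le\Theta z^+$, and that the premium $f(z)^+/z$ has a limit $\theta$ as $z\to\infty$. Concavity is not assumed. We prove that if the frontier is a half-line for even one horizon, then $f$ is linear on long positions. An example shows that this fails for time dependent drifts. We then give lower bounds on the variance that are sharp for long horizons. Let $k_*=\sup_{z\ge0}(f(z)-\sqrt2\,\theta z)$. If $\theta>0$ and $f(z)-\theta z$ is bounded for large $z$, the minimal variance for an expected gain $kT$ with $k>k_*$ is asymptotic to $(k-k_*)^2T^2e^{-\theta^2T}$. For $0<k<k_*$, under a local smoothness condition, we determine it up to a constant factor.

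\section{Introduction}

In the problem of Markowitz \cite{Ma}, an investor fixes the mean of the terminal wealth and seeks the smallest variance. For a linear wealth equation with deterministic coefficients, the continuous time efficient frontier is a half-line in the plane of standard deviation and mean \cite{ZL}. With a deterministic interest rate this remains true under cone constraints \cite{LZL,HZ}. Price impact and taxes, however, make the drift of the wealth a nonlinear function of the portfolio.

For nonlinear wealth equations with smooth coefficients, Ji \cite{Ji} derived a necessary condition for optimality. Guan, Shi and Xu \cite{GSX} treated a higher borrowing rate by PDE methods. An explicit frontier was found by Ji and Shi \cite{JS}, for the excess drift $\underline\theta z^+-\bar\theta z^-$, where $z$ is the exposure to the Brownian motion. For constant premia $\underline\theta>0$ and $\bar\theta\ge0$, their minimal variance for an expected gain $m\ge0$ is, in discounted units,
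\begin{equation}\label{JS}
V_T(m)=\frac{m^2}{e^{\underline\theta^2T}-1}.
\end{equation}
Ji, Jin and Shi \cite{JJS} extended the half-line to several stocks and random premia $\underline\theta\le\bar\theta$. Both papers rely on the positive homogeneity of the drift. Homogeneity is lost as soon as the tax has an allowance or the price impact grows with the position.

This paper studies how far (\ref{JS}) extends without homogeneity. The excess drift is a time independent, upper semicontinuous function $f$ of the discounted exposure. Short positions earn no premium, and the premium $f(z)^+/z$ of long positions is bounded and tends to a limit $\theta$ as $z\to\infty$ (Assumption \ref{ass}). There are three results.

First, the half-line does not extend at all. If $V_T(m)=am^2$ for all $m\ge0$ at a single horizon $T$, then $f(z)=\theta z$ for all $z\ge0$ (Theorem \ref{rigid}). Since $f$ need not be concave, one might expect that favourable and unfavourable position sizes could offset each other at that horizon. They can do so if $f$ depends on time (Example \ref{ex3}).

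Second, the formula reappears at long horizons with a shifted vertex. If $\theta>0$ and $f(z)-\theta z$ is bounded for large $z$, then for every $k>0$
\[
\lim_{T\to\infty}\frac{e^{\theta^2T}}{T^2}V_T(kT)=\big((k-k_*)^+\big)^2,
\qquad k_*=\sup_{z\ge0}\big(f(z)-\sqrt2\,\theta z\big)
\]
(Theorem \ref{above}). Thus the slope of the frontier is set by $\theta$, while its vertex is set by the supporting line of $f$ with the larger slope $\sqrt2\,\theta$.

Third, let $0<k<k_*$, and suppose that $\lambda(x)=\sup_{z>0}(f(z)-x)^+/z$ is $C^3$ near $k$. Then $V_T(kT)$ is of exact order $T^{-\gamma}e^{-T\lambda(k)^2/2}$, with an explicit $\gamma$ that depends on the curvature of $\lambda$ (Theorem \ref{below}). Every $\gamma\ge1/2$ occurs.

To our knowledge these three results are new, but several ingredients are borrowed. The first proof adapts the sliding method \cite{BN}. The lower bounds start from the inequality of Hansen and Jagannathan \cite{HJ}, applied in auxiliary linear markets as in \cite{CC}. Exponents like $\lambda(k)^2/2$ are familiar from the logarithmic asymptotics of shortfall probabilities \cite{HNS,Ph}. Powers that vary with the exponent appear in refined coding bounds \cite{AW}. The third proof recomputes the required rate of gain continuously, an idea used in revenue management \cite{Ja}.

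Section 2 sets up the model. Section 3 states and proves the three theorems, and section 4 gives three examples.

\section{Formulation of the problem}

Let $W$ be a one-dimensional Brownian motion on $(\Omega,\cF,P)$, with augmented natural filtration $\{\cF_t\}$. The interest rate $r_t$ and the volatility $\sigma_t>0$ are deterministic and continuous, and the bond price is $S^0_t=e^{\int_0^tr_sds}$. An investor who holds the amount $\pi_t$ in the stock has wealth
\begin{equation}\label{wealth}
dX_t=\Big(r_tX_t+S^0_tf\big(\sigma_t\pi_t/S^0_t\big)\Big)dt+\sigma_t\pi_tdW_t,\qquad X_0=x_0.
\end{equation}
We take the discounted exposure $z_t=\sigma_t\pi_t/S_t^0$ as the control. The discounted gain $G_t=X_t/S^0_t-x_0$ is
\[
G_t=\int_0^tf(z_s)ds+\int_0^tz_sdW_s.
\]
The following assumption is in force throughout sections 2 and 3.

\begin{assumption}\label{ass}
The function $f:\mathbb R\to[-\infty,\infty)$ is upper semicontinuous, $f(0)=0$, and $f(z)\le\Theta z^+$ for some constant $\Theta>0$. The limit $\theta=\lim_{z\to\infty}f(z)^+/z$ exists.
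\end{assumption}

\begin{remark}
For $f(z)=\underline\theta z^+-\bar\theta z^-$ with $\underline\theta,\bar\theta\ge0$, the factor $S^0_t$ cancels and (\ref{wealth}) is the equation of \cite{JS} with constant premia. The value $-\infty$ describes a forbidden position.
\end{remark}

\begin{definition}
A progressively measurable process $z$ on $[0,T]$ is admissible, written $z\in\cA_T$, if $E\int_0^Tz_t^2dt<\infty$ and $E\big(\int_0^T|f(z_t)|dt\big)^2<\infty$.
\end{definition}

The value of the mean-variance problem is
\[
V_T(m)=\inf\{\Var G_T:\ z\in\cA_T,\ EG_T=m\},\qquad\inf\emptyset=\infty.
\]
We do not assume that the infimum is attained. In the original units, the minimal variance of $X_T$ subject to $EX_T=K$ is $(S^0_T)^2V_T(K/S^0_T-x_0)$. The efficient frontier is the set of points $(\sqrt{V_T(m)},m)$ with $m\ge0$. Since $V_T(0)=0$, it is a half-line exactly when $V_T(m)=am^2$ for all $m\ge0$ and some finite $a$.

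For $\mu,k\ge0$ define
\[
c(\mu)=\sup_{z\ge0}\big(f(z)-\mu z\big),\qquad
\lambda(k)=\sup_{z>0}\frac{(f(z)-k)^+}{z},\qquad k_*=c(\sqrt2\,\theta).
\]
The functions $c$ and $\lambda$ are nonnegative, convex and nonincreasing, and $c$ is finite and continuous on $(\theta,\infty)$. The definitions give $f(z)\le c(\mu)+\mu|z|$ for all real $z$, and
\begin{equation}\label{inverse}
\lambda(k)>\mu\iff c(\mu)>k.
\end{equation}
In particular $c(\lambda(k))\le k$, and $k<k_*$ if and only if $\lambda(k)>\sqrt2\,\theta$.

\section{Main results}

We begin with an auxiliary problem in which the target is fixed:
\[
U_T(w)=\inf_{z\in\cA_T}E\big[((w-G_T)^+)^2\big],\qquad w\in\mathbb R.
\]
Clearly $0\le U_T(w)\le(w^+)^2$, and $\sqrt{U_T}$ is nondecreasing and $1$-Lipschitz. If $w\ge0$, closing the position when $G$ first reaches $w$ gives a gain $\tilde G$ with $0\le w-\tilde G_T\le(w-G_T)^+$. Hence
\begin{equation}\label{UV}
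U_T(w)=\inf_{z\in\cA_T}E(w-G_T)^2=\inf_{m\in\mathbb R}\big[V_T(m)+(w-m)^2\big]\le V_T(w),\qquad w\ge0.
\end{equation}
We also have the dynamic programming identity
\begin{equation}\label{DPP}
U_{s+t}(w)=\inf_{z\in\cA_t}E\,U_s(w-G_t).
\end{equation}
For ``$\ge$'', condition on $\cF_t$: almost surely, the rest of the strategy is admissible for the shifted Brownian motion. For ``$\le$'', divide $[0,n]$ into finitely many short intervals. If $w-G_t$ lies in one of them, continue with a nearly optimal strategy for its right endpoint, and otherwise stop trading. Then refine the partition and let $n\to\infty$.

The problem is not convex, so we restore the mean constraint directly, without Lagrange duality.

\begin{lemma}\label{mean}
If $m\ge1$ and $U_T(m+1)<1$, then $V_{T'}(m)\le U_T(m+1)$ for every $T'>T$.
\end{lemma}

\begin{proof}
Fix $b\in(U_T(m+1),1)$ and $\eta>0$. By (\ref{UV}), for each $d\in[m-1,m+1]$ we can choose a gain $G^d$ with $E(G^d_T-d)^2<b$. Then $EG_T^{m-1}<m<EG_T^{m+1}$. Repeated bisection gives $d_1,d_2$ with $|d_1-d_2|\le\eta$ and $EG_T^{d_1}\le m\le EG_T^{d_2}$.

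Do not trade until time $T'-T$. Then run one of these two strategies on the shifted Brownian motion, according to an event in $\cF_{T'-T}$. The probability of this event can be chosen so that $EG_{T'}=m$. The variance is at most $E(G_{T'}-d_1)^2\le(\sqrt b+\eta)^2$.
\end{proof}

The lower bounds use a change of measure. Given $z\in\cA_T$, let
\begin{equation}\label{B}
B_t=\int_0^t\big(I_{\{z_s\ge0\}}-I_{\{z_s<0\}}\big)dW_s.
\end{equation}
This is a Brownian motion, and $z\,dW=|z|\,dB$. For a bounded, progressively measurable process $\mu_t\ge0$, put
\begin{equation}\label{Z}
\hat B_t=B_t+\int_0^t\mu_sds,\qquad
Z_t=\exp\Big(-\int_0^t\mu_sd\hat B_s+\frac12\int_0^t\mu_s^2ds\Big),\qquad dQ=Z_TdP.
\end{equation}
By Girsanov's theorem, $\hat B$ is a $Q$-Brownian motion. If $\mu_t$ equals a constant $\nu$ after a stopping time $\tau\le T$, then
\begin{equation}\label{after}
E^Q[Z_T\mid\cF_\tau]=Z_\tau e^{\nu^2(T-\tau)}.
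\end{equation}

\begin{lemma}\label{dual}
If the process $c(\mu_t)$ is bounded, then
\[
E\big[((w-G_T)^+)^2\big]\ge\frac{1}{E^QZ_T}\bigg(\Big(w-E^Q\int_0^Tc(\mu_t)dt\Big)^+\bigg)^2.
\]
\end{lemma}

\begin{proof}
We have $G_T\le\int_0^Tc(\mu_t)dt+\int_0^T|z_t|d\hat B_t$. Since $Z_T\in L^2(P)$, the variable $(\int_0^Tz_t^2dt)^{1/2}$ is $Q$-integrable, so the stochastic integral has $Q$-mean zero. Thus $E[Z_T(w-G_T)^+]\ge w-E^Q\int_0^Tc(\mu_t)dt$. Now apply the Cauchy--Schwarz inequality and $EZ_T^2=E^QZ_T$.
\end{proof}

The upper bounds are built from two simple strategies.

\begin{lemma}\label{simple}
(a) Let $z>0$ and $j\ge0$, and suppose that $\beta=(f(z)-j)/z>0$. The constant position $z$ gives
\[
U_T(jT)\le E\big[((jT-G_T)^+)^2\big]\le(z/\beta)^2e^{-\beta^2T/2}.
\]
(b) Let $\beta,L>0$ and $D\ge0$, and suppose that $f(z)\ge\beta z-D$ for $z\ge\beta L$. Then
\[
U_T(w)\le(w+L+DT)^2e^{-\beta^2T},\qquad w\ge0.
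\]
\end{lemma}

\begin{proof}
(a) Here $jT-G_T=-z(\beta T+W_T)$. Use $(x^+)^2\le q^{-2}e^{qx}$ with $q=\beta/z$.

(b) For $y\ge L$ let
\begin{equation}\label{Y}
Y_t=ye^{-\beta W_t-\frac32\beta^2t},\qquad\tau=\inf\{t:Y_t\le L\},\qquad z_t=\beta Y_tI_{\{t<\tau\}}.
\end{equation}
This strategy is admissible. Since $dY_t=-\beta Y_t(\beta dt+dW_t)$, we have
\begin{equation}\label{GY}
G_t\ge y-Y_{t\wedge\tau}-Dt.
\end{equation}
For $y=w+L+DT$ this gives $(w-G_T)^+\le Y_{T\wedge\tau}-L\le Y_T$. Finally $EY_T^2=y^2e^{-\beta^2T}$.
\end{proof}

Apply Lemma \ref{dual} with a constant $\mu>\theta$, and Lemma \ref{simple}(b) with $\beta<\theta$ and $D=0$. If $\theta=0$, use $U_T(w)\le w^2$ in place of the latter. We obtain
\begin{equation}\label{infinity}
\lim_{w\to\infty}U_T(w)/w^2=e^{-\theta^2T}\qquad\text{for every }T>0.
\end{equation}

Our first theorem is the converse of (\ref{JS}).

\begin{theorem}\label{rigid}
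Under Assumption \ref{ass}, the following are equivalent.
\begin{enumerate}
\item[(i)] There are $T>0$ and $a\in[0,\infty)$ such that $V_T(m)=am^2$ for all $m\ge0$.
\item[(ii)] $\theta>0$ and $f(z)=\theta z$ for all $z\ge0$.
\end{enumerate}
In that case $V_T(m)=m^2/(e^{\theta^2T}-1)$ for all $T>0$ and $m\ge0$.
\end{theorem}

\begin{proof}
Write $\rho=e^{-\theta^2T}$. That (ii) implies the formula is essentially the result of \cite{JS}, and we recall the argument. Since $c(\theta)=0$, Lemma \ref{dual} gives $U_T(w)\ge\rho w^2$ for $w\ge0$. By (\ref{UV}),
\begin{equation}\label{easy}
V_T(m)\ge\sup_{w\ge0}\big[\rho w^2-(w-m)^2\big]=\frac{\rho m^2}{1-\rho}.
\end{equation}
Equality is attained by $z_t=\theta Y_t$, where $Y$ is as in (\ref{Y}) with $\beta=\theta$ and $y=m/(1-\rho)$.

Now assume (i). Negative values of $m$ contribute at least $w^2$ in (\ref{UV}), so $U_T(w)=\frac a{1+a}(w^+)^2$. Comparing with (\ref{infinity}), we get
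\begin{equation}\label{eigen}
U_T(w)=\rho(w^+)^2,\qquad\rho<1,\qquad\theta>0.
\end{equation}
The main task is to pass from this one horizon to all shorter ones.

\emph{Step 1: $U_s(w)\le e^{-\theta^2s}(w^+)^2$ for every $s>0$.} Put $\psi=e^{\theta^2s}U_s$. Computing $U_{s+T}$ by (\ref{DPP}) in both orders and using (\ref{eigen}) gives
\begin{equation}\label{psi}
\rho\,\psi(w)=\inf_{z\in\cA_T}E\,\psi(w-G_T).
\end{equation}
Fix $h>0$, and set
\[
\varepsilon=e^{-\Theta^2T}h^2,\qquad M=\sup_{w\ge0}\frac{\psi(w)}{(w+h)^2-\varepsilon}.
\]
The ratio is continuous on $[0,\infty)$ and tends to $1$ at infinity by (\ref{infinity}). In particular $M<\infty$.

Take $w\ge0$ and $z\in\cA_T$. Let $\xi_t=w+h-G_t$ and $\tau=\inf\{t\le T:G_t=w\}$. The function $(x^+)^2$ has a Lipschitz derivative, so It\^o's formula applies to $e^{\Theta^2t}(\xi_t^+)^2$. The drift is
\[
e^{\Theta^2t}I_{\{\xi_t>0\}}\big(\Theta^2\xi_t^2-2\xi_tf(z_t)+z_t^2\big)\ge e^{\Theta^2t}I_{\{\xi_t>0\}}(\Theta\xi_t-|z_t|)^2\ge0.
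\]
The stochastic integral is a martingale, because $\sup_t|\xi_t|\in L^2$. Since $\xi_\tau=h$ on $\{\tau\le T\}$, optional sampling gives
\begin{equation}\label{hit}
E\big[(\xi_T^+)^2;\tau\le T\big]\ge\varepsilon P(\tau\le T).
\end{equation}
Insert the strategy $z$, stopped at $\tau$, into (\ref{psi}). Using $\psi(0)=0$, the definition of $M$ and (\ref{hit}) in turn, we get
\[
\rho\,\psi(w)\le E\big[\psi(w-G_T);\tau>T\big]\le M\,E\big[(\xi_T^+)^2-\varepsilon;\tau>T\big]\le M\big(E(\xi_T^+)^2-\varepsilon\big).
\]
By (\ref{eigen}), the infimum of $E(\xi_T^+)^2$ over $z$ is $\rho(w+h)^2$. Therefore
\[
\psi(w)\le M\big((w+h)^2-\varepsilon/\rho\big)\qquad\text{for all }w\ge0.
\]
If $M>1$, the supremum defining $M$ is attained at some $w$. This contradicts the last inequality, because $\varepsilon/\rho>\varepsilon$. Hence $M\le1$, and letting $h\downarrow0$ proves the claim.

\emph{Step 2: $f(z)\le\theta z$ for $z>0$.} For $0<s<T$ and $w>0$, (\ref{DPP}) and Step 1 give
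\[
e^{-\theta^2T}w^2=\inf_{z\in\cA_s}E\,U_{T-s}(w-G_s)\le e^{-\theta^2(T-s)}U_s(w).
\]
So a constant position $z>0$ with $f(z)>-\infty$ satisfies
\[
e^{-\theta^2s}w^2\le U_s(w)\le(w-f(z)s)^2+z^2s.
\]
Differentiating at $s=0$ gives $2wf(z)\le z^2+\theta^2w^2$. Take $w=z/\theta$.

\emph{Step 3: equality.} Suppose that $f(z_0)<\theta z_0$ for some $z_0>0$, and put $w_0=z_0/\theta$. For $x>0$ and $z\in\mathbb R$ let
\[
\ell(x,z)=\theta^2x^2-2xf(z)+z^2=(|z|-\theta x)^2+2x\big(\theta|z|-f(z)\big).
\]
Both terms on the right are nonnegative. The function $\ell$ is lower semicontinuous and strictly positive on $\{w_0\}\times\mathbb R$. It tends to infinity with $|z|$, locally uniformly in $x$. Hence it has a positive lower bound on a strip $|x-w_0|\le\delta$, for some $\delta\in(0,w_0)$. Moreover $z^2\le2\ell+2\theta^2x^2$ and $|f(z)|\le\theta|z|+\ell/(2x)$. So there is $\eta>0$ such that
\[
\ell(x,z)\ge\eta\big(1+z^2+|f(z)|\big)\qquad\text{on this strip}.
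\]
For $z\in\cA_T$ let $\tau=T\wedge\inf\{t:|G_t|=\delta\}$. It\^o's formula gives
\begin{align*}
e^{\theta^2T}E\big[((w_0-G_T)^+)^2\big]-w_0^2
&=E\int_0^Te^{\theta^2t}\ell(w_0-G_t,z_t)I_{\{G_t<w_0\}}dt\\
&\ge\eta\,E\int_0^\tau\big(1+z_t^2+|f(z_t)|\big)dt.
\end{align*}
By (\ref{eigen}), the left side tends to $0$ along a minimizing sequence. Along this sequence $E\tau\to0$ and $E|G_\tau|\to0$. That is impossible, since $\tau/T+|G_\tau|/\delta\ge1$.
\end{proof}

Thus no time independent drift that is nonlinear on long positions, and satisfies Assumption \ref{ass}, has an exact half-line as its frontier. The next theorem shows that a half-line still emerges in the limit.

\begin{theorem}\label{above}
Let Assumption \ref{ass} hold with $\theta>0$, and suppose that $f(z)-\theta z$ is bounded for large $z$. Then for every $k>0$
\[
\lim_{T\to\infty}\frac{e^{\theta^2T}}{T^2}V_T(kT)=\big((k-k_*)^+\big)^2.
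\]
\end{theorem}

\begin{proof}
\emph{Lower bound.} The hypothesis gives $c(\theta)<\infty$. Fix $\nu\in(\theta,\sqrt2\,\theta)$ and $A>0$, and put $\kappa=2\theta^2/\nu^2-1>0$. Given $z\in\cA_T$, we construct $\mu$ in (\ref{Z}) in three stages, in terms of $N_t=\log Z_t-\theta^2t$. Let $\mu_t=\theta$ until the first time $\tau_1$ at which $N=-2A$. Then let $\mu_t=\nu$ until the first later time $\tau_2$ at which $N=-A$. After $\tau_2$ let $\mu_t=\theta$ again. A time not reached in $[0,T]$ is set to $\infty$.

Under $Q$, the process $N$ has drift $-\theta^2/2$ before $\tau_1$, so $E^Q[\tau_1\wedge T]\le4A/\theta^2$. Between $\tau_1$ and $\tau_2$ it has volatility $\nu$ and drift $-\kappa\nu^2/2$. So $e^{\kappa N}$ is a martingale there, and $Q(\tau_2\le T)\le e^{-\kappa A}$. Hence
\[
E^Q\int_0^Tc(\mu_t)dt\le c(\nu)T+c(\theta)\big(4A/\theta^2+Te^{-\kappa A}\big).
\]
Next, $e^{N_{t\wedge\tau_1}}$ is a $Q$-martingale, so $E^Q[e^{N_T};\tau_1>T]\le1$. On $\{\tau_1\le T\}$, (\ref{after}) gives
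\[
E^Q[e^{N_T}\mid\cF_{\tau_2\wedge T}]=e^{N_{\tau_2\wedge T}}\le e^{-A}.
\]
Thus $E^QZ_T\le(1+e^{-A})e^{\theta^2T}$. These estimates do not depend on $z$. By Lemma \ref{dual} and (\ref{UV}), for all $T>0$ and $m\ge0$,
\begin{equation}\label{finiteT}
V_T(m)\ge\frac{e^{-\theta^2T}}{1+e^{-A}}\bigg(\Big(m-c(\nu)T-c(\theta)\big(4A/\theta^2+Te^{-\kappa A}\big)\Big)^+\bigg)^2.
\end{equation}
Take $m=kT$ and $A=\sqrt T$. Let $T\to\infty$, and then let $\nu\uparrow\sqrt2\,\theta$, so that $c(\nu)\to k_*$. This proves the lower bound.

\emph{Upper bound.} Choose $L,D>0$ with $f(z)\ge\theta z-D$ for $z\ge\theta L$. If $k_*=0$, let $j=0$. Otherwise let $0<j<\min\{k,k_*\}$. Fix $\varepsilon\in(0,1)$, and write $s=\varepsilon T$ and $t=T-s$.

On $[0,s]$ use the strategy (\ref{Y}) with $\beta=\theta$ and $y=kT-jt+L+Ds$. By (\ref{GY}), $kT-G_s\le jt+Y_{s\wedge\tau}-L$. So (\ref{DPP}) and Lemma \ref{simple}(b) give
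\begin{equation}\label{split}
U_T(kT)\le U_t(jt)+e^{-\theta^2t}E\big[(Y_s+jt+Dt)^2;\tau>s\big].
\end{equation}
The first term vanishes if $j=0$. If $j>0$, then by (\ref{inverse}) some $z>0$ has $(f(z)-j)/z>\sqrt2\,\theta$. By Lemma \ref{simple}(a), the first term is then $o(e^{-\theta^2T})$, provided that $\varepsilon$ is small.

For the second term, $EY_s^2=y^2e^{-\theta^2s}$ and
\[
P(\tau>s)\le L^{-3/2}EY_s^{3/2}=(y/L)^{3/2}e^{-9\theta^2s/8}.
\]
By Minkowski's inequality, the second term in (\ref{split}) is at most
\[
e^{-\theta^2T}\big(y+O(T^{7/4})e^{-\theta^2s/16}\big)^2.
\]
Now $y/T\to k-j+\varepsilon(j+D)$. Letting $\varepsilon\downarrow0$ and then $j\to\min\{k,k_*\}$, we get
\[
\limsup_{T\to\infty}T^{-2}e^{\theta^2T}U_T(kT)\le\big((k-k_*)^+\big)^2\qquad\text{for every }k>0.
\]
Finally, let $k'>k$ and $S=T-1/T$. For large $T$, Lemma \ref{mean} gives $V_T(kT)\le U_S(kT+1)\le U_S(k'S)$. Apply the last display to $k'$, and let $k'\downarrow k$.
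\end{proof}

\begin{remark}
The market of \cite{JS} has the same frontier as one linear market. Here, comparison with the linear market $\mu_t\equiv\theta$ gives the lower bound with $c(\theta)$ in place of $k_*$, which is not sharp in general (Example \ref{ex1}). Lemma \ref{simple} explains the factor $\sqrt2$. A constant position with premium $\beta$ reduces the squared shortfall at rate $\beta^2/2$, while the proportional strategy reduces it at rate $\theta^2$.
\end{remark}

Below the vertex, the limit in Theorem \ref{above} is zero. The last theorem finds the true order of the variance there. It allows $\theta=0$ and does not need $f(z)-\theta z$ to be bounded.

\begin{theorem}\label{below}
Let Assumption \ref{ass} hold, let $0<k<k_*$, and suppose that $\lambda$ is $C^3$ in a neighbourhood of $k$. Then $\lambda'(k)<0$, and there is $C>0$ such that for all large $T$
\[
C^{-1}\,T^{-\gamma}e^{-T\lambda(k)^2/2}\le V_T(kT)\le C\,T^{-\gamma}e^{-T\lambda(k)^2/2},
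\qquad\gamma=\frac12\Big(1+\frac{\lambda(k)\lambda''(k)}{\lambda'(k)^2}\Big).
\]
\end{theorem}

\begin{proof}
Choose $J=[k-\delta,k+\delta]\subset(0,k_*)$ inside the neighbourhood where $\lambda$ is $C^3$. Put $H=\lambda^2/2$. By (\ref{inverse}), $H>\theta^2$ on $J$, so we can fix $\nu>\theta$ with $\nu^2\le\min_JH$.

Let $x\in J$. The function $(f(z)-x)/z$ is upper semicontinuous on $(0,\infty)$ and tends to $-\infty$ at $0$. Its upper limit at infinity is at most $\theta<\lambda(x)$. So it attains its supremum $\lambda(x)$ at some point $\zeta(x)>0$. The affine function $x'\mapsto(f(\zeta(x))-x')/\zeta(x)$ touches $\lambda$ from below at $x$. Therefore
\begin{equation}\label{zeta}
\lambda'(x)=-1/\zeta(x),\qquad f(\zeta(x))=x+\lambda(x)\zeta(x).
\end{equation}
In particular $\zeta$ is $C^2$, and $\Gamma=\frac12\zeta^2H''$ is Lipschitz on $J$, with $\Gamma(k)=\gamma\ge1/2$.

\emph{Step 1: a process used in both bounds.} Let $B$ be any $\{\cF_t\}$-Brownian motion under $P$. Fix $R>0$, let $T\ge\max\{2,2R/\delta\}$, and let $|k_0-k|\le R/T$. Starting from $k_0$, solve
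\begin{equation}\label{k}
dk_t=-\frac{\zeta(k_t)}{T-t}\big(dB_t+\lambda(k_t)dt\big)
\end{equation}
up to $\tau=(T-1)\wedge\inf\{t:|k_t-k|=\delta\}$. The coefficients are Lipschitz in this region. In (\ref{Z}) take $\mu_t=\lambda(k_t)$ before $\tau$ and $\mu_t=\nu$ afterwards. Since $\zeta H'=-\lambda$, It\^o's formula gives, for $t\le\tau$,
\[
d\big((T-t)H(k_t)\big)=\mu_td\hat B_t-\frac12\mu_t^2dt+\frac{\Gamma(k_t)}{T-t}dt.
\]
The first two terms add up to $-d\log Z_t$. Hence
\begin{equation}\label{identity}
Z_\tau e^{(T-\tau)H(k_\tau)}=e^{TH(k_0)+\Lambda},\qquad\Lambda=\int_0^\tau\frac{\Gamma(k_t)}{T-t}dt.
\end{equation}

\emph{Step 2: estimates.} Let $b=\max_J\zeta$. The process $N_t=k_{t\wedge\tau}-k_0$ is a $Q$-martingale with $\langle N\rangle_t\le b^2/(T-t)$. If $T-\tau\ge u>1$, then $|N|$ reaches $\delta/2$ by time $T-u$. So the exponential martingale inequality gives
\begin{equation}\label{tail}
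Q(T-\tau\ge u)\le2e^{-\delta^2u/(8b^2)},\qquad u>1.
\end{equation}
Thus every moment of $T-\tau$ has a bound that does not depend on $T$, $R$ or $B$.

From now on, $C$ denotes constants that may depend on $R$, but not on $T$ or $B$. Since $\Gamma$ is Lipschitz and $|k_0-k|\log T\le R$,
\[
|\Lambda-\gamma\log T|\le C+\gamma\log(T-\tau)+C\int_0^{T-1}\frac{|N_t|}{T-t}dt.
\]
For $p>0$ we have $E^Q\exp(p\sqrt{T-t}\,|N_t|)\le2e^{p^2b^2/2}$. The measure $(T-t)^{-3/2}dt$ has mass at most $2$ on $[0,T-1]$. Jensen's inequality for its normalization yields
\[
E^Q\exp\Big(p\int_0^{T-1}\frac{|N_t|}{T-t}dt\Big)\le2e^{2p^2b^2}.
\]
Together with (\ref{tail}) and the Cauchy--Schwarz inequality, this proves
\begin{equation}\label{moments}
E^Qe^{\Lambda}\le CT^{\gamma},\qquad E^Qe^{-\Lambda}\le CT^{-\gamma}.
\end{equation}
Note also that $T|H(k_0)-H(k)|\le C$.

\emph{Step 3: lower bound.} Given $z\in\cA_T$, take $B$ from (\ref{B}). Since $c(\lambda(x))\le x$, and $k_{t\wedge\tau}$ is a positive $Q$-martingale,
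\[
E^Q\int_0^Tc(\mu_t)dt\le\int_0^TE^Qk_{t\wedge\tau}\,dt+c(\nu)E^Q(T-\tau)\le k_0T+C_1.
\]
By (\ref{tail}), $C_1$ does not depend on $R$. We may therefore take $R=C_1+1$ and $k_0=k-R/T$, which gives $kT-E^Q\int_0^Tc(\mu_t)dt\ge1$. By (\ref{after}), the choice of $\nu$, (\ref{identity}) and (\ref{moments}),
\[
E^QZ_T=E^Q\big[Z_\tau e^{\nu^2(T-\tau)}\big]\le e^{TH(k_0)}E^Qe^\Lambda\le CT^\gamma e^{TH(k)}.
\]
Lemma \ref{dual} and (\ref{UV}) now give the lower bound.

\emph{Step 4: upper bound.} Take $B=W$, $R=k+1$ and $k_0=k+R/T$. Use the strategy $z_t=\zeta(k_{t\wedge\tau})$. It is admissible, because $z_t$ and $f(z_t)$ are bounded. By (\ref{zeta}) and (\ref{k}),
\[
k_0T-G_t=(T-t)k_t,\qquad t\le\tau.
\]
So $k_t$ is the rate of gain still needed to reach the target. After $\tau$ the position is constant, and Lemma \ref{simple}(a) applies conditionally on $\cF_\tau$, with $j=k_\tau$ and $\beta=\lambda(k_\tau)$. With (\ref{identity}) and (\ref{moments}) we obtain
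\begin{align*}
U_T(k_0T)&\le C\,E\,e^{-(T-\tau)H(k_\tau)}=C\,E^Q\big[Z_\tau^{-1}e^{-(T-\tau)H(k_\tau)}\big]\\
&=Ce^{-TH(k_0)}E^Qe^{-\Lambda}\le CT^{-\gamma}e^{-TH(k)}.
\end{align*}
Since $k_0T=k(T+1)+1$, Lemma \ref{mean} gives the same bound for $V_{T+1}(k(T+1))$ when $T$ is large. Replacing $T+1$ by $T$ changes only the constant.
\end{proof}

\begin{remark}\label{curv}
Let $0<k<k_*$. Suppose that $f$ is concave on $[0,\infty)$, and that it is $C^3$ with $f''<0$ near a point $z>0$ where $f(z)-zf'(z)=k$. By the inverse function theorem, $\zeta$ is $C^2$ and $\lambda$ is $C^3$ near $k$. In this case
\[
\lambda(k)=f'(z),\qquad\gamma=\frac12\Big(1+\frac{f'(z)}{z|f''(z)|}\Big).
\]
\end{remark}

\section{Three examples}

The first two examples remove homogeneity from the tax model and the large investor model of \cite{JS}. The third shows that Theorem \ref{rigid} needs a time independent drift.

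\begin{example}\label{ex1}\upshape
Let the stock have premium $\theta_0>0$. A tax at rate $\alpha\in(0,1)$ is charged on the expected gain from exposure above an allowance $z_0$, so that
\[
f(z)=\theta_0z-\alpha\theta_0(z-z_0)^+.
\]
The case $z_0=0$ is the tax model of \cite{JS}. For $z_0>0$, Theorem \ref{rigid} shows that the frontier is not a half-line at any horizon. Theorem \ref{above} applies with
\[
\theta=(1-\alpha)\theta_0,\qquad k_*=\theta_0z_0\big(1-\sqrt2\,(1-\alpha)\big)^+.
\]
On every position above $z_0$, the allowance saves $c(\theta)=\alpha\theta_0z_0$ per unit time. Yet the vertex moves by only $k_*<c(\theta)$. If $\alpha\le1-1/\sqrt2\approx0.293$, it does not move at all. Then for every $k>0$, $V_T(kT)$ is asymptotic to its value without an allowance.

For larger $\alpha$ and $0<k<k_*$, we have $\lambda(k)=\theta_0-k/z_0$. By Theorem \ref{below}, $V_T(kT)$ is of exact order $T^{-1/2}e^{-T(\theta_0-k/z_0)^2/2}$.
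\end{example}

\begin{example}\label{ex2}\upshape
Consider a large investor in the spirit of \cite{CC}, whose expected return falls linearly with the position:
\[
f(z)=\theta_0z-\kappa z^2,\qquad\theta_0,\kappa>0.
\]
Here $\theta=0$ and $k_*=\theta_0^2/(4\kappa)=\max f$, so no expected gain above $k_*T$ is feasible. For $0<k<k_*$, Remark \ref{curv} applies with $z=\sqrt{k/\kappa}$. Hence $V_T(kT)$ is of exact order
\[
T^{-\theta_0/(4\sqrt{\kappa k})}\exp\Big(-\frac T2\big(\theta_0-2\sqrt{\kappa k}\big)^2\Big).
\]
As $k$ varies, $\gamma$ takes every value in $(1/2,\infty)$. For $\kappa=1/2$, the gain $G$ has the dynamics of log-wealth in the Black--Scholes model, and the exponential rate agrees with the known rate of the shortfall probability \cite{Ph}.
\end{example}

\begin{example}\label{ex3}\upshape
Fix $\theta,T>0$, and let $\rho=e^{-\theta^2T}$. We construct a smooth drift $f(t,z)$ that is not linear in $z>0$, but whose frontier at horizon $T$ is exactly (\ref{JS}) with $\underline\theta=\theta$.

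Take a nonzero $\chi\in C_c^\infty((0,T)\times(0,\infty))$. For $w>0$ define
\[
v(t,w)=e^{-\theta^2(T-t)}\big(w^2+\varepsilon\chi(t,w)\big),\qquad
p=\frac{v_t}{v_w},\qquad q=\frac{v_{ww}}{v_w},\qquad\zeta=\sqrt{-2p_w/q_w},
\]
where subscripts denote partial derivatives. Off the support of $\chi$ we have $p=\theta^2w/2$, $q=1/w$ and $\zeta=\theta w$. So for small $\varepsilon>0$, the functions $v_t$, $v_w$, $v_{ww}$, $p_w$, $-q_w$ and $\zeta_w$ are positive everywhere. Put
\[
f(t,z)=\min_{w>0}\Big(p(t,w)+\frac12z^2q(t,w)\Big)\quad\text{for }z>0,\qquad f(t,z)=\theta z\quad\text{for }z\le0.
\]
The expression being minimized has derivative $\frac12q_w(z^2-\zeta^2)$ in $w$. Its unique minimizer therefore solves $\zeta(t,w)=z$. It follows that $f$ is smooth and equals $\theta z$ outside a compact subset of $(0,T)\times(0,\infty)$. It also follows that
\[
v_t-f(t,z)v_w+\frac12z^2v_{ww}\ge0\qquad\text{for all }z\in\mathbb R,
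\]
with equality at $z=\zeta(t,w)$.

Extend $v$ by zero to $w\le0$. Under the feedback $z_t=\zeta(t,w-G_t)$, the process $w-G_t$ solves an equation with Lipschitz coefficients that vanish at $0$, so it stays positive. By It\^o's formula, $v$ is the value function of the auxiliary problem, and this feedback is optimal. In particular $U_T(w)=v(0,w)=\rho w^2$ for $w\ge0$, so (\ref{easy}) holds.

Let $G^*$ be the optimal gain for a target $w>0$. The function $x\mapsto E(x-G_T^*)^2-\rho x^2$ is nonnegative on $[0,\infty)$ and vanishes at $w$, so its derivative vanishes there. This gives $EG^*_T=(1-\rho)w$ and $\Var G^*_T=\rho(1-\rho)w^2$. Hence (\ref{easy}) is an equality for all $m\ge0$.

Finally, suppose that every $f(t,\cdot)$ were linear on $(0,\infty)$. Then $f(t,z)\equiv\theta z$, and the value function would be $e^{-\theta^2(T-t)}w^2$. This contradicts $\chi\ne0$.
\end{example}

\end{document}
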